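# The Optimal Size of Submodular Influence Oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for Submodular Cost Submodular Cover carry over to a surrogate of the benefit function when the surrogate is monotone submodular. The standard compact surrogate for influence in social networks is not submodular. We prove that no accurate compact surrogate can be, and we determine the price of submodularity at every non-integer approximation factor $K>1$.

Consider data structures that estimate the influence of each seed set in an $n$-vertex network within a factor $K$, with high probability. If the estimates must form a submodular function, the optimal size is $\tilde\Theta(n^{1+1/\lfloor K\rfloor})$ bits. Without this requirement, $\tilde O(n)$ bits suffice. If diminishing returns may fail by a factor $\Lambda\le n^{1/\lfloor K\rfloor}$, the optimal size of a monotone surrogate is $\tilde\Theta(n^{1+1/\lfloor K\rfloor}/\Lambda)$. The lower bounds are unconditional and hold for arbitrary randomized data structures.

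## 1 Introduction

Write $\Delta g(X,x)=g(X\cup\{x\})-g(X)$ for the marginal gain of a set function $g$. The function is monotone if these gains are nonnegative. It is submodular if $\Delta g(Y,x)\le\Delta g(X,x)$ whenever $X\subseteq Y$ and $x\notin Y$. The following covering problem (Wolsey, 1982; Wan et al., 2010) motivates this paper.

**Submodular Cost Submodular Cover (SCSC).** The input is a monotone submodular benefit $f$, a monotone submodular cost $c$, and a threshold $\tau$. The task is to minimize $c(X)$ subject to $f(X)\ge\tau$.

When $f$ measures influence in a network (Kempe et al., 2003), it is expensive to store and evaluate, so algorithms query a surrogate $F$. Crawford, Kuhnle and Thai (2019) observed that the classical guarantees transfer to a uniformly accurate $F$ that is monotone submodular. They also showed, on a three-vertex example, that the near-linear-size oracle of Cohen et al. (2014) is not submodular. They therefore analyzed the greedy algorithm for general surrogates, under an extra condition on its marginal gains.

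Their example concerns one estimator for one sketch. It leaves open whether another design could be small, accurate and submodular at once. It also leaves open whether a coarser approximation, or a weaker form of diminishing returns, would help. We answer these questions.

### 1.1 Our Contributions

We prove a size lower bound for every randomized influence oracle whose estimates are monotone and approximately subadditive (Theorem 1). It assumes nothing about how the network is encoded or decoded, and accuracy is required only for each fixed query.

We construct oracles that match the bound up to logarithmic factors (Theorem 2). For monotone submodular surrogates, the optimal sizes are as follows.

| Approximation factor | Optimal size in bits |
|---|---|
| $1<K<2$ | $\tilde\Theta(n^2)$ |
| $2<K<3$ | $\tilde\Theta(n^{3/2})$ |
| $\ell<K<\ell+1$ | $\tilde\Theta(n^{1+1/\ell})$ |

Dropping monotonicity does not help. Relaxing diminishing returns by a factor $\Lambda$ saves a factor $\Lambda$ in size, up to logarithms (Theorem 3). At near-linear size, the best factor of a monotone submodular oracle is $\Theta(\log n/\log\log n)$, whereas an unrestricted oracle achieves $1+\epsilon$.

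We apply these bounds to the Influence Threshold problem. They hold for every monotone submodular surrogate that preserves the optimal cost within any finite factor, allowing slack $K$ in the threshold.

**Organization.** Sections 1.2 and 1.3 give related work and definitions. Section 2 states the bounds and sketches their proofs, and Section 3 gives the application. Appendix A treats non-monotone surrogates. Appendices B and C contain the full proofs of Theorems 1 and 2.

### 1.2 Related Work

**Influence Oracles.** Building on Cohen (1997), Cohen et al. (2014) store $O(\epsilon^{-2}\log n)$ ranks per vertex and answer each query with relative error $\epsilon$, with high probability. Reverse reachability sampling (Borgs et al., 2014) produces a coverage function, which is submodular, but its error is additive. Our upper bound combines this sampling with geometrically spaced rates, as in Gibbons and Tirthapura (2001).

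**Sketches of Coverage Functions.** Badanidiyuru et al. (2012) gave polynomial-size sketches that approximate all values of a coverage function. Chierichetti et al. (2026) proved that preserving all values of a normalized coverage function within additive error $\epsilon$ takes $\Omega(n^2/\epsilon^2)$ bits. This is the closest lower bound that we know. It concerns simultaneous accuracy and small error, and such bounds fail for per-query accuracy, where near-linear size is possible. Liberty et al. (2016) compare these two kinds of guarantee for itemset frequencies.

Bateni et al. (2017) give near-linear sketches that preserve good solutions of a given coverage problem. Cohen et al. (2024) attack composable cardinality sketches with adaptive queries. Our queries never depend on the oracle's answers. We know of no earlier size lower bound that is caused by submodularity of a per-query estimator.

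The staircase in the table resembles the one for distance oracles (Thorup and Zwick, 2005), although ours needs no girth conjecture.

### 1.3 Definitions

**Notation.** We write $x_+=\max\{x,0\}$. The symbol $\log$ denotes the base-two logarithm, and tildes hide powers of $\log n$.

**Influence.** A network is a list of directed graphs $G_1,\dots,G_N$ on a set $V$ of $n$ vertices. The influence $f(X)$ is the number of vertices reachable from $X$, including $X$ itself, averaged over the $N$ graphs. Our upper bounds hold for every $N$. Our lower bounds use $N=1$.

**Oracle.** An oracle of size $B$ consists of an encoder and a decoder. They share a random seed $r$, which is independent of the network and is not counted in the size. The encoder maps the network and $r$ to $B$ bits. The decoder maps these bits and $r$ to a function $F:2^V\to\mathbb R_{\ge0}$. Computation is unrestricted.

**Stretch.** The oracle has stretch $K$ and failure probability $\delta$ if, for every network and every $X\subseteq V$,
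$$\Pr_r\big[f(X)\le F(X)\le Kf(X)\big]\ge1-\delta .$$
When the two inequalities do not both hold, we say that $F$ *errs* on $X$. We call an oracle monotone, or submodular, if $F$ always has that property.

**Diminishing Returns.** Let $\Lambda\ge1$. Following Kuhnle et al. (2018), a monotone $F$ has *DR ratio* at least $1/\Lambda$ if
$$\Delta F(Y,x)\le\Lambda\,\Delta F(X,x)\qquad\text{whenever }X\subseteq Y,\ x\notin Y.$$
The case $\Lambda=1$ is submodularity. Adding the elements of a set one at a time shows that such an $F$ satisfies
$$0\le F(X\cup Y)-F(X)\le\Lambda F(Y)\qquad\text{for all }X,Y\subseteq V. \tag{1}$$
With $\Lambda=1$, condition (1) says only that $F$ is monotone and subadditive.

## 2 Size Results

### 2.1 Bounds on the Size of an Influence Oracle

**Theorem 1.** Let $\ell\ge1$ be an integer, $h=\ell+1$, $\gamma\in(0,1]$ and $\Lambda\ge1$. Suppose an oracle has stretch $\ell+1-\gamma$ and failure probability $\delta$. Suppose also that, on every graph, $F$ satisfies (1) with probability at least $1/2$. Then, for every integer $d$ with
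$$d\ge\frac{16h}{\gamma},\qquad d^\ell\le\frac{\gamma n}{64h^4},\qquad \delta\log d\le\frac{\gamma}{2^{12}\Lambda h^4},$$
the size of the oracle satisfies
$$B\ge\frac{\gamma^3}{2^{16}h^6}\cdot\frac{nd}{\Lambda}.$$

**Discussion of Theorem 1.** Fix $\ell$ and $\gamma$, and let $\Lambda=1$. We may take $d=\Theta(n^{1/\ell})$ as soon as $\delta$ is a small constant times $1/\log n$. For stretch below 2 the bound is then $\Omega(n^2)$, which is the size of the adjacency matrix.

Only (1) is used. The theorem therefore covers sampled coverage functions, learned monotone submodular models, and maxima of nonnegative additive functions.

**Theorem 2.** Let $\ell$ be an integer with $1\le\ell\le n$. Let $\epsilon\in(0,1/4]$, $\delta\in(0,1)$ and $1\le\Lambda\le n^{1/\ell}$, and put $\kappa=\lceil6\epsilon^{-2}\ln(4n^2/\delta)\rceil$. There is a monotone oracle with stretch $(1+4\epsilon)\ell$ and failure probability $\delta$, whose DR ratio is always at least $1/\Lambda$, and whose size is
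$$O\!\left(n\kappa\log(n\kappa)\Big(\log n+\frac{n^{1/\ell}}{\epsilon\Lambda}\Big)\right).$$

**Discussion of Theorem 2.** Encoding and evaluation take time polynomial in $n$, $N$ and $\kappa$, and the decoder does not need the seed. For $\Lambda=1$, the surrogate is a weighted coverage function. For $\ell=1$ and $\Lambda=n$, the oracle has near-linear size and stretch $1+4\epsilon$. Thus monotonicity alone is cheap.

### 2.2 Tightness of Theorems 1 and 2

**Theorem 3.** Fix a non-integer $K>1$, and let $\ell=\lfloor K\rfloor$, $\delta=n^{-2}$ and $1\le\Lambda\le n^{1/\ell}$. Consider monotone oracles with stretch $K$, failure probability $\delta$ and DR ratio at least $1/\Lambda$. Their minimum size is
$$\Omega\!\left(\frac{n^{1+1/\ell}}{\Lambda}\right)\qquad\text{and}\qquad O\!\left(\frac{n^{1+1/\ell}\log^2n}{\Lambda}+n\log^3n\right).$$
The lower bound $\Omega(n^{1+1/\ell})$ also holds for submodular oracles that need not be monotone.

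*Proof.* Apply Theorem 1 with $\gamma=\ell+1-K$ and $d=\lfloor(\gamma n/(64h^4))^{1/\ell}\rfloor$. Its conditions hold for large $n$. Apply Theorem 2 with $\epsilon=(K-\ell)/(4\ell)$. The last assertion is proved in Appendix A. ∎

We do not determine the exponent at the jumps. For an integer $K\ge2$ and $\Lambda=1$, it lies between $1+1/K$ and $1+1/(K-1)$.

**Corollary 1.** Fix $a\ge4$. Consider monotone oracles of size at most $n\log^an$ with failure probability $n^{-2}$, for large $n$.

1. The least stretch of such an oracle that is submodular is $\Theta(\log n/\log\log n)$.
2. If such an oracle has a fixed stretch below 2, then on some graph its DR ratio is less than $(\log^{a+1}n)/n$ with probability greater than $1/2$.

*Proof.* For part 1, apply Theorem 1 with
$$\gamma=\Lambda=1,\qquad d=\lceil\log^{a+7}n\rceil,\qquad \ell=\lfloor\log n/(2\log d)\rfloor.$$
Stretch at most $\ell$ would require $\Omega(n\log^{a+1}n)$ bits. Conversely, Theorem 2 with $\ell=\lceil\log n/\log\log n\rceil$ and $\epsilon=1/4$ uses $O(n\log^3n)$ bits.

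For part 2, apply Theorem 1 with $\ell=1$, $d=\Theta(n)$ and $\Lambda=n/\log^{a+1}n$. ∎

### 2.3 Proof Sketches of Theorems 1 and 2

**Proof Sketch of Theorem 1.** Take a random graph $G$ with $\ell+1$ layers, in which each vertex above the bottom has $d$ edges to the next layer down. The descendants of a top vertex form a set of influence about $T=d^\ell$. Its descendants in an independent copy $G'$ form a set whose influence in $G$ is about $(\ell+1)T$. An oracle of stretch below $\ell+1$ must separate these two queries.

We transform one query into the other by replacing the edges of $G'$ with those of $G$, one at a time from the top. A short encoding says little about a typical edge. By (1), one replacement changes $F$ by at most $\Lambda$ times the value of the subtree below that edge. Accuracy on unions of such subtrees prevents these values from having a heavy tail.

These facts alone would give a bound of order $nd/\Lambda^2$. To get the sharp dependence on $\Lambda$, we pad both queries with a random number of extra subtrees. The average marginal gain then telescopes.

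**Proof Sketch of Theorem 2.** Split the vertices into $\ell$ classes, within each of which singleton influences differ by at most a factor $n^{1/\ell}$. One sampling rate estimates the influence of a subset of a class, using $\tilde O(n^{1/\ell})$ samples per vertex. Adding the class estimates loses a factor $\ell$.

For large $\Lambda$, we estimate each class from many rates and store fewer samples. We then add a small multiple of a submodular function whose marginal gains dominate those of the estimator.

## 3 Application to Influence Threshold

**Influence Threshold Problem (IT).** This is SCSC with influence as the benefit. Costs satisfy $c(\emptyset)=0$ and are positive on singletons. For $\tau>0$, let $\mathrm{OPT}_g(c,\tau)=\min\{c(X):g(X)\ge\tau\}$, with value $\infty$ if no set qualifies.

**Faithful Surrogates.** An oracle is built once and then reused for many costs and thresholds. If an algorithm for SCSC is to be run on $F$ in place of $f$, the substitution should at least roughly preserve the optimum.

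Call an oracle *$(\sigma,K)$-faithful* with failure probability $\delta$ if, for every network, cost and threshold, with probability at least $1-\delta$,
$$\mathrm{OPT}_F(c,\tau)\le\sigma\,\mathrm{OPT}_f(c,\tau)\qquad\text{and}\qquad\mathrm{OPT}_f(c,\tau/K)\le\sigma\,\mathrm{OPT}_F(c,\tau).$$

**Proposition 1.** Consider a monotone oracle.

1. If it is $(\sigma,K)$-faithful with failure probability $\delta$ for some finite $\sigma\ge1$, then it has stretch $K$ with failure probability $2\delta$.
2. If it has stretch $K$ with failure probability $\delta$, then it is $(n,K)$-faithful with failure probability $(n+1)\delta$.

*Proof.* For part 1, fix $X$. Let $c$ be additive, with cost 1 on each vertex of $X$ and $\sigma n+1$ on each other vertex. Subsets of $X$ cost at most $n$, and all other sets cost more than $\sigma n$.

If $X\ne\emptyset$, faithfulness at $\tau=f(X)$ gives a subset of $X$ with $F$-value at least $f(X)$. Hence $F(X)\ge f(X)$ with probability at least $1-\delta$. This inequality is automatic for $X=\emptyset$.

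For any $\tau>Kf(X)$, the event $F(X)\ge\tau$ violates the second faithfulness inequality, so it has probability at most $\delta$. Letting $\tau$ decrease to $Kf(X)$ proves part 1.

For part 2, sort the vertices $v_1,\dots,v_n$ by increasing singleton cost. With probability at least $1-(n+1)\delta$, $F$ errs on none of the $n+1$ prefixes of this order.

For monotone $g$ with $g(\emptyset)=0$, let $i(g,\tau)$ be the length of the first prefix with value at least $\tau$. If there is none, put $i(g,\tau)=\infty$; then $\mathrm{OPT}_g(c,\tau)=\infty$. For finite $i=i(g,\tau)$, every feasible set contains some $v_j$ with $j\ge i$, so
$$c(\{v_i\})\le\mathrm{OPT}_g(c,\tau)\le n\,c(\{v_i\}).$$
Accuracy on the prefixes gives $i(f,\tau/K)\le i(F,\tau)\le i(f,\tau)$. Both faithfulness inequalities follow. ∎

**Results.** Fix a non-integer $K>1$ and failure probability $n^{-2}$. By Proposition 1 and Theorem 1, a $(\sigma,K)$-faithful monotone submodular oracle needs $\Omega(n^{1+1/\lfloor K\rfloor})$ bits, however large $\sigma$ is. By Theorem 2, this is tight up to logarithms for $\sigma\ge n$, and near-linear size suffices in that range if submodularity is dropped.

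In particular, no monotone re-estimation from the near-linear sketches of Cohen et al. can retain their accuracy and remove the defect found by Crawford et al. By Corollary 1, it cannot even guarantee a DR ratio above $\mathrm{polylog}(n)/n$.

These results concern one surrogate that serves all thresholds. They do not say that a single instance of IT is hard. If $\tau$ is known in advance, one sampling rate gives a small submodular estimate of $\min\{f,\tau\}$ with additive error $\epsilon\tau$ per query.

## Appendix A. The Case of Non-Monotone $F$

The following reduction uses sampling inequalities of the kind introduced by Feige et al. (2011) and Buchbinder et al. (2014). We prove the forms that we need.

**Proposition 2.** Let $M\ge3$ be an integer. Suppose there is a submodular oracle for graphs on $Mn$ vertices, with size $B$, stretch $K$ and failure probability $\delta$. Then there is an oracle for graphs on $n$ vertices that always satisfies (1) with $\Lambda=1$. It has size $B$, stretch $K(1-1/M)^{-3}$ and failure probability $2M^2\delta$.

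*Proof.* Replace each vertex $u$ by a directed cycle on copies $(u,1),\dots,(u,M)$, and put the original edges between first copies. Let $F$ be the surrogate for this graph.

For $\pi\in[M]^V$, write $\pi(X)=\{(u,\pi_u):u\in X\}$. This set has influence $Mf(X)$. With $\pi$ uniform, define
$$\bar F(X)=\tfrac1M\,\mathbb E_\pi F(\pi(X)),\qquad F^*(X)=\max_{Y\subseteq X}\bar F(Y).$$
The function $\bar F$ is nonnegative and submodular, hence subadditive. It follows that $F^*$ is monotone and subadditive.

For pairwise disjoint sets $Z,Y_1,\dots,Y_k$, submodularity and nonnegativity give
$$\sum_i\big(F(Z\cup Y_i)-F(Z)\big)\ge F\Big(Z\cup\bigcup_iY_i\Big)-F(Z)\ge-F(Z).$$
Therefore
$$\frac1k\sum_iF(Z\cup Y_i)\ge(1-1/k)F(Z). \tag{2}$$
For $Y\subseteq X$, apply (2) with $Z=\pi(Y)$ and the $M$ cyclic shifts of $\pi$ on $X\setminus Y$. This gives $\bar F(X)\ge(1-1/M)\bar F(Y)$. Thus
$$\bar F\le F^*\le\bar F/(1-1/M). \tag{3}$$

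Next fix any $\pi^*\in[M]^V$, and let $J=\{u\in X:\pi_u=\pi^*_u\}$. Given $J$, each vertex of $X\setminus J$ chooses uniformly among its other $M-1$ copies. Applying (2) to cyclic shifts of these choices gives
$$\mathbb E[F(\pi(X))\mid J]\ge F(\pi^*(J))/2.$$
The set $J$ is distributed as one part of a uniformly random partition of $X$ into $M$ labelled parts. Subadditivity gives $\mathbb EF(\pi^*(J))\ge F(\pi^*(X))/M$. Consequently,
$$F(\pi^*(X))/M\le2M\bar F(X)\qquad\text{for every }\pi^*. \tag{4}$$

Fix $X$, and let $\phi$ be the fraction of $\pi$ for which $F$ errs on $\pi(X)$. By Markov's inequality, $\phi\le1/(2M^2)$ with probability at least $1-2M^2\delta$. In that event, using (4) for the upper bound,
$$(1-1/M)f(X)\le\bar F(X)\le Kf(X)+\bar F(X)/M.$$
By (3), the function $F^*/(1-1/M)$ has the claimed stretch. ∎

To finish the proof of Theorem 3, put $h=\ell+1$, $\gamma=h-K$ and $M=\lceil6h/\gamma\rceil$. Then
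$$K(1-1/M)^{-3}\le\frac{h-\gamma}{1-\gamma/(2h)}\le h-\gamma/2.$$
Apply Proposition 2, padding with isolated vertices if necessary. Then apply Theorem 1 on $\lfloor n/M\rfloor$ vertices, with $\gamma/2$ in place of $\gamma$. Since $M$ is a constant, the result is $\Omega(n^{1+1/\ell})$.

## Appendix B. Proof of Theorem 1

Put
$$m=\lfloor n/h\rfloor,\qquad T=d^\ell,\qquad\eta=\frac{\gamma}{16h^2},\qquad\lambda=2h^2\Lambda .$$
The hypotheses give $m\ge n/(2h)$, $T\le\gamma m/(32h^3)$ and $\delta\le1/16$.

**The graph.** Take disjoint layers $L_0,\dots,L_\ell$ of $m$ vertices each, and leave any other vertices isolated. For $0\le j<\ell$, each vertex of $L_{j+1}$ has $d$ *slots*. A slot $e$ is an edge with a fixed tail $u_e$ and an independent uniform head $g_e\in L_j$.

These edges form $G$, and $f$ always denotes influence in $G$. Let $\Pi$ be the pair consisting of the seed $r$ and the encoding of $G$. It determines $F$. Let $G'$, with heads $g'_e$, be an independent copy of $G$.

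**The queries.** Choose a list $S$ of *roots*. It contains one uniform vertex $v\in L_\ell$. For each $j<\ell$, it also contains $Q_j$ independent uniform vertices of $L_j$, where $Q_j$ is uniform on $\{0,\dots,\lfloor\eta d^{\ell-j}\rfloor\}$. All these choices are mutually independent, and $G,G',S,r$ are independent.

Let $C$ be the set reachable from $S$ in $G$, and let $A$ be the set reachable from $S$ in $G'$. Let $D(w)$ be the set reachable from $w$ in $G'$. Write $D_j$ for $D(w)$ with a fresh uniform $w\in L_j$.

The proof has three steps. In **(a)** we show that the oracle must separate $A$ from $C$. In **(b)** we bound this separation by the size of the encoding and a tail term. In **(c)** we control the tail term.

### (a) The influence of the queries

A vertex of $L_j$ reaches at most $1+d+\dots+d^j\le(1+2/d)d^j\le2d^j$ vertices. Hence $f(C)=|C|\le(1+2/d+2\eta\ell)T$. Since $2h/d\le\gamma/8$ and $2\eta h^2=\gamma/8$,
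$$(h-\gamma)f(C)\le(h-3\gamma/4)T. \tag{5}$$
The set $D_j$ has at most $d^{j-i}$ vertices in $L_i$, for $0\le i\le j$. Therefore we always have
$$f(D_j)\le2hd^j. \tag{6}$$

To bound $f(A)$ from below, consider walks of $\ell$ steps from $v$ that first use slots of $G'$ and then slots of $G$. The switch may occur after any of $0,\dots,\ell$ steps. A walk is specified by the switching time and $\ell$ slot numbers, so there are $hT$ walks. Each endpoint is reachable in $G$ from $A$.

Once two specifications first differ, the walks use different slots until they meet. They meet at each such step with probability $1/m$. Their endpoints therefore coincide with probability at most $\ell/m$, and the expected number of coinciding pairs is at most $h^3T^2/(2m)$.

The number of distinct endpoints is at least $hT$ minus the number of coinciding pairs. Markov's inequality gives
$$\Pr\big[f(A)<(h-\gamma/4)T\big]\le\frac{2h^3T}{\gamma m}\le\frac1{16}. \tag{7}$$

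### (b) A short encoding cannot separate the queries

**Lemma 1.** Let $\Gamma$ and $W$ be set functions determined by $\Pi$. Suppose $0\le\Gamma\le T$ and $0\le\Gamma(X\cup Y)-\Gamma(X)\le W(Y)$ for all $X,Y$. Then
$$\mathbb E[\Gamma(A)-\Gamma(C)]\le T\sqrt{\frac{8\lambda\ell B}{\eta md}}+2\sum_{j=0}^{\ell-1}d^{\ell-j}\,\mathbb E\big(W(D_j)-\lambda d^j\big)_+ .$$

*Proof.* Number the slots $1,\dots,\ell md$, with slots of higher layers first.

*Information.* Let $\mu_e$ be the conditional law of $g_e$ given $(\Pi,g_{<e})$. Let $k_e$ be its Kullback–Leibler divergence from the uniform law, in nats. The heads are independent and uniform, and $r$ is independent of $G$. The chain rule for mutual information therefore gives
$$\sum_e\mathbb Ek_e=\sum_eI(g_e;\Pi\mid g_{<e})=I(G;\Pi)\le B. \tag{8}$$

*Reaching a slot.* Define $P(u)=1$ for $u\in L_\ell$, and
$$P(w)=\mathbb EQ_j+\sum_{e:\,g_e=w}P(u_e)\qquad\text{for }w\in L_j,\ j<\ell.$$
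By induction and a union bound, given $G$, a vertex $w$ is reachable from $S$ in $G$ with probability at most $P(w)/m$.

The average $p_j$ of $P$ over $L_j$ is deterministic, since $p_j=\mathbb EQ_j+dp_{j+1}$. It satisfies $p_j\le(1+\eta\ell)d^{\ell-j}\le\sqrt2\,d^{\ell-j}$.

Fix $w\in L_j$, and condition on the slots whose tails lie above $L_{j+1}$. Then $P(w)$ has mean $p_j$ and variance at most $(d/m)\sum_{u\in L_{j+1}}P(u)^2$. Downward induction on $j$, using $d\ge2$, yields
$$\sum_{w\in L_j}P(w)\le2md^{\ell-j},\qquad\mathbb EP(w)^2\le4d^{2(\ell-j)}\quad(w\in L_j). \tag{9}$$

*One replacement.* Let $G^e$ use the heads of $G$ in slots $1,\dots,e$ and the heads of $G'$ in later slots. Let $X_e$ be the set reachable from $S$ in $G^e$. Thus $X_0=A$ and $X_{\ell md}=C$.

Fix a slot $e$ with tail in $L_{j+1}$. Let $R$ be the set reachable from $S$ in $G^e$ with slot $e$ deleted. For $w\in L_j$, put
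$$a(w)=\Gamma(R\cup D(w))-\Gamma(R)\in[0,W(D(w))].$$
All slots with tails in $L_j$ or below come after $e$. Consequently,
$$\Gamma(X_{e-1})-\Gamma(X_e)=\mathbf 1[u_e\in R]\,\big(a(g'_e)-a(g_e)\big).$$

Condition on $(\Pi,g_{<e},g'_{>e},S)$. This determines $R$ and $a$. The conditional law of $g'_e$ is uniform, and that of $g_e$ is $\mu_e$.

Write $\langle\cdot\rangle$ for the uniform average over $w\in L_j$, and set
$$\beta(w)=(1-m\mu_e(w))_+\in[0,1],\qquad t_j=\big\langle(W(D(w))-\lambda d^j)_+\big\rangle .$$
For $x\ge0$ we have $x\ln x-x+1\ge(1-x)_+^2/2$. Averaging this with $x=m\mu_e(w)$ gives $\langle\beta^2\rangle\le2k_e$. This is the one-coordinate inequality of Marton (1996).

Split $a$ at the level $\lambda d^j$, and apply Cauchy–Schwarz together with $\min\{a,\lambda d^j\}^2\le\lambda d^ja$. We obtain
$$\sum_w\Big(\frac1m-\mu_e(w)\Big)a(w)\le\langle\beta a\rangle\le\sqrt{2k_e\lambda d^j\langle a\rangle}+t_j. \tag{10}$$

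*Averaging over the roots.* First average over $Q_j$ and the roots in $L_j$, holding everything else fixed. The quantities $\mathbf 1[u_e\in R]$, $k_e$ and $t_j$ do not depend on these roots. Moreover,
$$R=R_0\cup D(w_1)\cup\dots\cup D(w_{Q_j}),$$
where $R_0$ is fixed and $w_1,w_2,\dots$ are independent and uniform in $L_j$.

Let $y_q=\mathbb E\,\Gamma(R_0\cup D(w_1)\cup\dots\cup D(w_q))$. Given $Q_j=q$, the mean of $\langle a\rangle$ is $y_{q+1}-y_q$. These differences telescope, and $0\le y_q\le T$. Since $Q_j$ is uniform on at least $\eta d^{\ell-j}$ consecutive values, the mean of $\langle a\rangle$ is at most
$$\frac{T}{\eta d^{\ell-j}}=\frac{d^j}{\eta}.$$

Now average over the remaining roots. The event $u_e\in R$ involves only slots with tails above $L_{j+1}$, and these agree with $G$. Its conditional probability is thus at most $P(u_e)/m$. By (10) and Jensen's inequality,
$$\mathbb E[\Gamma(X_{e-1})-\Gamma(X_e)]\le\mathbb E\left[\frac{P(u_e)}m\Big(d^j\sqrt{2\lambda k_e/\eta}+t_j\Big)\right]. \tag{11}$$

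*Summation.* Sum (11) over all slots. By the first bound in (9), the terms containing $t_j$ contribute at most $2d^{\ell-j}\mathbb Et_j$. Also, $\mathbb Et_j=\mathbb E(W(D_j)-\lambda d^j)_+$.

By the second bound in (9) and Cauchy–Schwarz,
$$\mathbb E\big[P(u_e)\sqrt{k_e}\big]\le2d^{\ell-j-1}\sqrt{\mathbb Ek_e}.$$
Using (8) and Cauchy–Schwarz once more, the remaining terms contribute at most
$$\frac{2T}{md}\sqrt{\frac{2\lambda}\eta}\sum_e\sqrt{\mathbb Ek_e}\le\frac{2T}{md}\sqrt{\frac{2\lambda}\eta}\sqrt{\ell mdB}=T\sqrt{\frac{8\lambda\ell B}{\eta md}}. \qquad∎$$

### (c) Accuracy controls the tail term

Let $\mathcal E$ be the event that $F$ satisfies (1). For $s\ge1$, define
$$\Phi_j(s)=\Pr\big[F(D_j)>2h^2sd^j\mid F\big],\qquad\Psi=\sum_{j=0}^{\ell-1}\ \sum_{\substack{s=1,2,4,\dots\\ s<T}}s\,\Phi_j(s).$$
The probability averages over $G'$ and the starting vertex of $D_j$, so $\Psi$ depends only on $F$. The double sum has at most $h^2\log d$ terms.

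For an integer $s$, let $Y$ be the union of $s$ independent copies of $D_j$, each drawn with its own copy of $G'$. By (6), $(h-\gamma)f(Y)\le2h^2sd^j$. On $\mathcal E$, the function $F$ is monotone, so it errs on $Y$ whenever one copy has value above $2h^2sd^j$.

The query $Y$ is independent of the seed. Hence
$$\delta\ge\mathbb E\big[\mathbf 1_{\mathcal E}\,(1-(1-\Phi_j(s))^s)\big]\ge\tfrac12\,\mathbb E\big[\mathbf 1_{\mathcal E}\min\{1,s\Phi_j(s)\}\big].$$
Summing over the terms of $\Psi$ gives
$$\mathbb E[\mathbf 1_{\mathcal E}\min\{1,\Psi\}]\le2\delta h^2\log d.$$

Call $F$ *light* if it satisfies (1) and $\Psi\le\gamma/(64\lambda)$. By Markov's inequality and the hypothesis on $\delta$,
$$\Pr[F\text{ is light}]\ge\frac12-\frac{256\Lambda h^4\delta\log d}\gamma\ge\frac7{16}. \tag{12}$$

If $F$ is not light, put $\Gamma=W=0$. If it is light, put
$$\Gamma(X)=\min\Big\{\frac{\gamma T}2,\ \big(F(X)-(h-3\gamma/4)T\big)_+\Big\},\qquad W(Y)=\min\{T,\Lambda F(Y)\}.$$
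Condition (1) shows that Lemma 1 applies. For light $F$, since $\Phi_j$ is nonincreasing,
$$\mathbb E\big[(W(D_j)-\lambda d^j)_+\mid F\big]\le\lambda d^j\int_1^T\Phi_j(s)\,ds\le\lambda d^j\sum_{\substack{s=1,2,4,\dots\\ s<T}}s\,\Phi_j(s).$$
The tail term in Lemma 1 is therefore at most $2\lambda T\cdot\gamma/(64\lambda)=\gamma T/32$.

The queries $A$ and $C$ are functions of $(G,G',S)$, which is independent of the seed. So $F$ errs on each with probability at most $\delta$.

By (5), $\Gamma(C)=0$ unless $F$ errs on $C$. Also, $\Gamma(A)=\gamma T/2$ whenever $F$ is light, $F$ does not err on $A$, and $f(A)\ge(h-\gamma/4)T$. By (7) and (12),
$$\mathbb E[\Gamma(A)-\Gamma(C)]\ge\frac{\gamma T}2\Big(\frac7{16}-\frac1{16}-2\delta\Big)\ge\frac{\gamma T}8.$$
Lemma 1 now gives $\sqrt{8\lambda\ell B/(\eta md)}\ge3\gamma/32$. Hence
$$B\ge\frac{\gamma^2\eta md}{2^{10}\lambda h}\ge\frac{\gamma^3nd}{2^{16}h^6\Lambda}. \qquad∎$$

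## Appendix C. Proof of Theorem 2

Put $b=n^{1/\ell}$. Every singleton has influence in $[1,n]$. Partition $V$ into classes $V_1,\dots,V_\ell$ such that $b^{j-1}\le f(\{v\})\le b^j$ for $v\in V_j$. Monotonicity and subadditivity give
$$f(X)\le\sum_jf(X\cap V_j)\le\ell f(X).$$

For each class we build a monotone function $F_j$ on subsets of $V_j$, with $F_j(\emptyset)=0$ and DR ratio at least $1/\Lambda$. The oracle returns $F(X)=\sum_jF_j(X\cap V_j)$, which inherits both properties. It suffices to show that, for each fixed $X$, with probability at least $1-\delta$ all classes satisfy
$$f(X\cap V_j)\le F_j(X\cap V_j)\le(1+4\epsilon)f(X\cap V_j). \tag{13}$$

Fix a class and write $a=b^{j-1}\le n/b$. Below, $X$ is a nonempty subset of this class, and $y=f(X)\ge a$.

A *sample* is a uniform pair $(w,i)\in V\times[N]$. A set covers it if the set reaches $w$ in $G_i$. Among $M$ independent samples, the number $Z_M(X)$ covered by $X$ is binomial with mean $\mu_M=My/n$. As a function of $X$, it is a coverage function, determined by the lists of samples covered by individual vertices.

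We use the Chernoff bound in the following form. If $Z$ is binomial with mean $\mu\le\nu$ and $0<t\le1$, then
$$\Pr[|Z-\mu|>t\nu]\le2e^{-t^2\nu/3}. \tag{14}$$

### (a) The case $\epsilon\Lambda<128$

Draw $M=\lceil\kappa n/a\rceil$ samples. Each vertex of the class covers at most $2\kappa b$ of them in expectation. Store its list, truncated to at most $4\kappa b$ entries. Compute $Z_M$ from the stored lists, and put
$$F_j(X)=\frac{nZ_M(X)}{(1-\epsilon)M}.$$
This is a multiple of a coverage function, whether or not truncation occurs. Since $\mu_M\ge\kappa$, inequality (13) holds if no list is truncated and the true count is within $\epsilon\mu_M$ of its mean.

### (b) The case $\epsilon\Lambda\ge128$

Put $z=\epsilon\Lambda$ and $\theta=16\kappa/z$. Because $\Lambda\le b$, we have $\theta n/a\ge\theta b\ge\kappa$.

Let $M_-$ be the least power of two that is at least $\theta n/a$. Let $M_+$ be the least power of two that is at least $3\kappa n/a$. Let $\mathcal M$ consist of all powers of two from $M_-$ to $M_+$. Then $M_+/M_-\le3z/8$, so
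$$|\mathcal M|\le\log z\le z/16.$$

Draw $M$ samples for each $M\in\mathcal M$, and store them as follows.

- For $M>M_-$, keep at most $8\kappa$ entries of each list. These determine $\bar Z_M=\min\{Z_M,8\kappa\}$ exactly.
- For $M=M_-$, each list has expected length at most $2\theta b$. Keep at most $4\theta b$ entries, and let $\bar Z_M$ be the coverage count computed from the stored lists.

Every $\bar Z_M$ is monotone submodular.

Let $\varphi(x)=\min\{x,2(x-\kappa)_+\}$. This function is nondecreasing and 2-Lipschitz. It vanishes for $x\le\kappa$ and equals $x$ for $x\ge2\kappa$. Define
$$U=\max_{M\in\mathcal M}\frac nM\varphi(\bar Z_M),\qquad H=\sum_{M\in\mathcal M}\frac nM\bar Z_M,\qquad F_j=\frac{U+\xi H}{1-\epsilon},\quad\text{where }\xi=\frac2{\Lambda-1}.$$

*Diminishing returns.* The function $H$ is monotone submodular, and $0\le\Delta U\le2\Delta H$ at every set and element. For $Y\subseteq Y'$ and $x\notin Y'$,
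$$\Delta(U+\xi H)(Y',x)\le(2+\xi)\,\Delta H(Y,x)\le\frac{2+\xi}{\xi}\,\Delta(U+\xi H)(Y,x).$$
Since $(2+\xi)/\xi=\Lambda$, the DR ratio is always at least $1/\Lambda$.

*Accuracy.* Suppose that no list at level $M_-$ is truncated, and that
$$|Z_M(X)-\mu_M|\le\epsilon\max\{\mu_M,\kappa/2\}\qquad\text{for all }M\in\mathcal M. \tag{15}$$
A level with $\mu_M\le\kappa/2$ has $Z_M(X)\le\kappa$ and contributes zero to $U(X)$. Every other level contributes at most $(1+\epsilon)y$.

Take the least $M\in\mathcal M$ with $\mu_M\ge3\kappa$. It exists because $y\ge a$. Then $Z_M(X)\ge2\kappa$. Either $M=M_-$, or $\mu_M<6\kappa$ and $Z_M(X)\le8\kappa$. In both cases $\varphi(\bar Z_M(X))=Z_M(X)$. Therefore
$$(1-\epsilon)y\le U(X)\le(1+\epsilon)y.$$

By (15), $Z_M(X)\le2\mu_M+\kappa$. Thus
$$H(X)\le2|\mathcal M|y+\frac{2\kappa n}{M_-}\le\frac{zy}8+\frac{2\kappa a}\theta\le\frac{zy}4.$$
Since $\xi\le4/\Lambda$, we get $\xi H(X)\le\epsilon y$. Hence
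$$y\le F_j(X)\le\frac{1+2\epsilon}{1-\epsilon}\,y\le(1+4\epsilon)y,$$
which is (13).

### (c) Failure probability and size

Over all classes, we required at most $n^2$ counts to concentrate and at most $n$ lists to avoid truncation. By (14), each requirement fails with probability at most $2e^{-\epsilon^2\kappa/6}$. The total failure probability is at most $4n^2e^{-\epsilon^2\kappa/6}\le\delta$.

Each vertex stores its class and a number of sample indices, each of $O(\log(n\kappa))$ bits. In case (a), that number is $O(\kappa b)=O(\kappa b/(\epsilon\Lambda))$. In case (b), it is
$$O(\kappa|\mathcal M|+\theta b)=O\Big(\kappa\log n+\frac{\kappa b}{\epsilon\Lambda}\Big).$$
Summing over the vertices gives the stated size. ∎
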